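# Constrained Markov Decision Models with a Continuum of Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov Decision Processes with finite state and action sets and a fixed initial state. Feinberg and Shwartz proved that a feasible problem with a weighted discounted objective and $M$ weighted discounted constraints has an optimal policy which randomizes at most $M$ times and is nonrandomized stationary from some epoch on. We extend this theorem to infinitely many constraints and discount factors. For $j=1,\dots,J$, a further discounted reward is required to meet an arbitrary threshold $d_j(\beta)$ at every discount factor $\beta$ in a set $B_j\subseteq[0,1)$.

Every feasible problem of this kind has an optimal policy which is ultimately stationary and randomizes finitely often if and only if finitely many points separate the sets $B_j$ from one another. The condition always holds for $J=1$, even when $B_1=[0,1)$. The number of additional actions is at most $M$ plus the order of contact between the policy's rewards and the thresholds, and this bound can be attained.

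The main step is a domination theorem. Given a reward function, every policy is weakly dominated, for all discount factors simultaneously, by an ultimately stationary policy which also preserves any finite list of weighted discounted criteria. For separated sets, rational data and semialgebraic thresholds, we obtain a finite algorithm for feasibility.

*AMS subject classification:* Primary: 90C40. Secondary: 90C34.

*Key words:* Markov decision processes, semi-infinite constraints, uncertain discount factors, ultimately stationary policies.

## 1. Introduction.

This paper concerns discrete time Markov Decision Processes (MDPs) in which a constraint may have to hold for infinitely many discount factors at once. The state and action sets are finite, and the initial state is fixed. We maximize a weighted discounted criterion, that is, a finite sum of expected discounted rewards with different discount factors, under $M$ constraints of the same type. There are also $J$ families of constraints. The $j$th family bounds the discounted value of a reward $r_j$ from below at each discount factor in a set $B_j\subseteq[0,1)$.

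Call $B_1,\dots,B_J$ *separated* if finitely many points cut $[0,1)$ into intervals each of which meets at most one of the sets. We prove that, for separated sets, every feasible problem has an optimal randomized Markov policy with two properties:

(i) it coincides with a nonrandomized stationary policy from some finite epoch $N$ on;

(ii) the number of actions added by randomization is finite, and is at most $M$ plus the number of contacts between its rewards and the thresholds of the $J$ families, counted with multiplicity.

No regularity of the thresholds and no Slater condition is assumed, and the sets $B_j$ may accumulate at $1$. Conversely, if the sets are not separated, then (i) fails in a model with one state and two actions.

The case $J=0$ is the main result, Theorem 6.8, of Feinberg and Shwartz (1995), which builds on their theory of unconstrained weighted criteria (Feinberg and Shwartz 1994). For a single discount factor, Feinberg and Shwartz (1996) strengthened the conclusion and allowed countable state spaces. Algorithms for finitely many discount factors were studied by Feinberg and Shwartz (1999), by Chatterjee, Forejt and Wojtczak (2013), and, without constraints, by Bahmani et al. (2026). Carmon and Shwartz (2009) obtained ultimately stationary optimal policies in unconstrained problems whose discount functions are certain infinite sums of exponentials. López-Caro, Jonsson and Calvo-Fullana (2026) bounded the amount of randomization by the number of active constraints in nonstationary Borel models with finitely many constraints.

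MDPs with a continuum of constraints were considered by Haskell and Jain (2013) and by Zhang, Peng, Yang and Zhang (2023). In the discounted models of those papers, all constraints share one discount factor. The comparison of reward streams over a whole set of discount factors, by unanimity or by the worst case, was axiomatized by Chambers and Echenique (2018). Drugeon, Ha-Huy and Nguyen (2019) studied the worst case criterion in dynamic programming. We know of no earlier theorem giving (i) under constraints at infinitely many discount factors.

The proof of Feinberg and Shwartz (1995) descends through the faces of a finite-dimensional performance set and then applies Carathéodory's theorem. In our problem the performance set can have infinite dimension. Indeed, a discounted reward, known on an interval of discount factors, determines the expected reward at every epoch. A policy therefore need not be equivalent to any ultimately stationary policy. We prove instead that it is *dominated* by one. The following examples show how such problems arise.

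**Example 1.1.** A regulator replaces a current policy $\sigma$ by a new one and wants to minimize its own discounted cost. The people affected agree on the one-step benefit $r_1$ but disagree about the discount factor. The requirement that none of them be worse off is a family of constraints with $B_1=[0,1)$, whose threshold at $\beta$ is the $\beta$-discounted benefit of $\sigma$. Here $J=1$, so our theorem applies to every $\sigma$.

**Example 1.2.** In the unreliable production system of Feinberg and Shwartz (1995, Example 1.2), a unit with failure probability $p_j$ has effective discount factor $\beta(1-p_j)$. Suppose that $p_j$ is only known to lie in an interval, and that the guarantee for unit $j$ must hold throughout that interval. Our theorem applies if the intervals of different units have disjoint interiors.

The proofs use occupation measures (Derman and Strauch 1966), Howard's policy improvement and Blackwell's (1962) rational function argument, the classical discrete form of Rolle's theorem, and the separation of convex sets. The count of randomizations adapts the extreme point argument of Ross (1989) and Feinberg and Shwartz (1995). Counting contacts with multiplicity is familiar from Tchebycheff systems (Karlin and Studden 1966). Section 2 gives the precise formulation and the plan of the paper.

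## 2. The model and overview of the results.

Let $\mathbf X$ be a finite state space, let $\mathbf A(y)$ be the finite nonempty set of actions available at $y\in\mathbf X$, and let $\Gamma=\{(y,a):y\in\mathbf X,\ a\in\mathbf A(y)\}$. The transition probabilities are $p(y\mid s)$, where $y\in\mathbf X$ and $s\in\Gamma$. The initial state $x$ is fixed and is omitted from the notation. A policy $\pi$ may be randomized and history dependent. It induces a measure $\mathbb P^\pi$, with expectation $\mathbb E^\pi$, on trajectories $x_0a_0x_1a_1\dots$.

A *stationary* policy is a map $\phi$ with $\phi(y)\in\mathbf A(y)$; thus it is nonrandomized. A randomized Markov policy $\pi$ is *ultimately stationary* if, for some $N<\infty$ and some stationary $\phi$, we have $\pi_n(\phi(y)\mid y)=1$ for all $y$ and all $n\ge N$. Following Feinberg and Shwartz (1995), we call it an *$(m,N)$-policy* if in addition

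$$\sum_{n<N}\sum_{y\in\mathbf X}\Big(\big|\{a:\pi_n(a\mid y)>0\}\big|-1\Big)\le m .$$

Both $m$ and $N$ are always finite. Every ultimately stationary policy is an $(m,N)$-policy for some $m$ and $N$.

For a reward function $r:\Gamma\to\mathbb R$ and $\beta\in[0,1)$, put

$$D(r,\pi,\beta)=\mathbb E^\pi\sum_{n=0}^\infty\beta^nr(x_n,a_n).\tag{2.1}$$

Given $\beta_1,\dots,\beta_K\in[0,1)$ and reward functions $r_{ik}$ and $r_j$, define

$$V_i(\pi)=\sum_{k=1}^KD(r_{ik},\pi,\beta_k),\quad i=0,\dots,M,\qquad D_j(\pi,\beta)=D(r_j,\pi,\beta),\quad j=1,\dots,J.\tag{2.2}$$

Let $c_i$ be real numbers, let $B_j\subseteq[0,1)$ be arbitrary sets, and let $d_j:B_j\to\mathbb R$ be arbitrary functions. Our problem is

$$\text{maximize}\quad V_0(\pi)\tag{2.3}$$

$$\text{subject to}\quad V_i(\pi)\ge c_i,\qquad i=1,\dots,M,\tag{2.4}$$

$$D_j(\pi,\beta)\ge d_j(\beta),\qquad\beta\in B_j,\quad j=1,\dots,J.\tag{2.5}$$

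**Definition 2.1.** The sets $B_1,\dots,B_J$ are *separated* if there is a finite set $E$ such that every connected component of $[0,1)\setminus E$ meets $B_j$ for at most one index $j$.

**Definition 2.2.** For a feasible policy $\pi$, the *order of contact* $\kappa_j(\pi)$ is the least degree of a nonzero real polynomial $\omega_j$ such that

$$(1-\beta)\big(D_j(\pi,\beta)-d_j(\beta)\big)\ge|\omega_j(\beta)|,\qquad\beta\in B_j.\tag{2.6}$$

If there is no such polynomial, then $\kappa_j(\pi)=\infty$. We write $\kappa(\pi)=\sum_j\kappa_j(\pi)$.

If $B_j$ is finite, then $\kappa_j(\pi)$ is the number of active constraints in the $j$th family. If $B_j$ is a nondegenerate compact interval and $d_j$ is analytic on it, then $\kappa_j(\pi)$ is the number of zeros of $D_j(\pi,\cdot)-d_j$ in $B_j$, counted with multiplicity.

Our main result is Theorem 6.3. It states that the sets $B_j$ are separated if and only if every feasible problem (2.3)–(2.5) with these sets has an optimal $(m,N)$-policy $\pi$ with $m\le M+\kappa(\pi)$. The numbers $m$ and $N$ are finite even when $\kappa(\pi)=\infty$. We do not bound them in terms of the size of the model.

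Sections 3 and 4 contain preparatory material. Section 5 proves the domination theorem, which is the central step. Section 6 derives the main result, shows that the bound on $m$ is attained, and gives a sufficient condition for sets that are not separated. Section 7 treats multi-criteria and worst case problems, and section 8 treats computation.

## 3. Flows and their generating functions.

The *flow* of a policy $\pi$ is the sequence $z^\pi=(z^\pi_n)_{n\ge0}$, where $z^\pi_n(s)=\mathbb P^\pi\{(x_n,a_n)=s\}$.

**Lemma 3.1** (cf. Derman and Strauch (1966)). *The flows are exactly the nonnegative solutions of*

$$\sum_az_0(y,a)=\mathbf 1\{y=x\},\qquad\sum_az_{n+1}(y,a)=\sum_{s\in\Gamma}p(y\mid s)z_n(s),\qquad y\in\mathbf X,\ n\ge0.\tag{3.1}$$

*Such a solution is the flow of any randomized Markov policy satisfying $\pi_n(a\mid y)=z_n(y,a)/\sum_{a'}z_n(y,a')$ whenever the denominator is positive.*

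**Proof.** Every flow satisfies (3.1). The second assertion follows by induction on $n$. ■

Thus the set of flows is convex and is compact in the product topology. We say that a flow *uses $\phi$ from epoch $N$* if $z_n(y,a)=0$ for $n\ge N$ and $a\ne\phi(y)$. By Lemma 3.1, such a flow belongs to an ultimately stationary policy.

Write $\langle r,w\rangle=\sum_sr(s)w(s)$ and $|w|=\sum_s|w(s)|$, and let $\hat z(\beta)=\sum_n\beta^nz_n$. Then $D(r,\pi,\beta)=\langle r,\hat z^\pi(\beta)\rangle$ is a continuous affine function of the flow.

For a real scalar or vector power series $W=\sum_nw_n\beta^n$ converging in the open unit disc, put
$$\|W\|_\rho=\sum_n|w_n|\rho^n,\qquad0<\rho<1.$$
If two flows coincide before epoch $n$, their generating functions differ by at most $2\rho^n/(1-\rho)$ in this norm.

For $0\le e<\rho$, a termwise estimate gives $\|(W-W(e))/(\beta-e)\|_\rho\le\|W\|_\rho/(\rho-e)$. Let $P$ be a nonzero real polynomial with all its roots in $[0,\rho)$. Dividing by one factor at a time, we obtain the unique decomposition

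$$W=P\cdot QW+RW,\qquad\deg RW<\deg P,\qquad\|QW\|_\rho+|RW|\le\mathrm{const}\cdot\|W\|_\rho .\tag{3.2}$$

Here $Q$ and $R$ are linear, and $|RW|$ is the sum of the norms of the coefficients of the polynomial $RW$. We say that $P$ *divides* $W$ if $RW=0$.

Let $S\subseteq\Gamma$ be nonempty, and let $Y$ be the set of states occurring in $S$. Call $S$ *closed* if $p(Y\mid s)=1$ for all $s\in S$. For the rest of this section and in section 4, fix a closed set $S$. Let $\Phi$ be the set of maps $\phi$ on $Y$ with $(y,\phi(y))\in S$ for all $y\in Y$. The pairs $(y,\phi(y))$ are called *$\phi$-pairs*. Let $\mathcal A$ be the space of power series with coefficients in $\mathbb R^S$ which converge in the open unit disc.

For $s\in S$ and $\phi\in\Phi$, let $u^\phi_{s,t}$ be the distribution of $(x_t,a_t)$ when $(x_0,a_0)=s$ and $\phi$ is used afterwards. Define

$$U^\phi_s=\sum_{t\ge0}\beta^tu^\phi_{s,t},\qquad\xi^\phi_{(y,a)}=U^\phi_{(y,a)}-U^\phi_{(y,\phi(y))}.$$

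These elements of $\mathcal A$ are rational functions of $\beta$. The number $\langle r,\xi^\phi_s(\beta)\rangle$ is the gain from deviating once from $\phi$ at $s$.

If $s$ is a $\phi$-pair, then $\xi^\phi_s=0$. Otherwise $\xi^\phi_s$ has coordinate $1$ at $s$, and coordinate $0$ at every other pair which is not a $\phi$-pair. In both cases $w=\xi^\phi_s(\beta)$ solves

$$\sum_{a:(y,a)\in S}w(y,a)=\beta\sum_{s'\in S}p(y\mid s')w(s'),\qquad y\in Y.\tag{3.3}$$

**Lemma 3.2.** *If $0\le\beta<1$ and $w\in\mathbb R^S$ solves (3.3), then, for every $\phi\in\Phi$,*

$$w=\sum_{s\in S}w(s)\,\xi^\phi_s(\beta).\tag{3.4}$$

**Proof.** The difference $v$ of the two sides solves (3.3) and is supported on the $\phi$-pairs. Taking absolute values in (3.3) and summing over $y$, we get $|v|\le\beta|v|$. Hence $v=0$. ■

Let two flows $z,z'$ coincide before epoch $T$ and be supported on $S$ from epoch $T$ on. By (3.1), $\hat z-\hat z'$ solves (3.3). Therefore

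$$\hat z-\hat z'=\sum_{t\ge T}\sum_{s\in S}\big(z_t(s)-z'_t(s)\big)\beta^t\xi^\phi_s,\tag{3.5}$$

with convergence in every norm $\|\cdot\|_\rho$. For $n\ge T$, let $z[n,\phi]$ be the flow which coincides with $z$ before epoch $n$ and uses $\phi$ from epoch $n$. A special case of (3.5) is

$$\widehat{z[n,\phi]}-\hat z=-\sum_{t\ge n}\sum_{s\in S}z_t(s)\beta^t\xi^\phi_s.\tag{3.6}$$

**Lemma 3.3** (cf. Blackwell (1962)). *For every reward function $r$ there is $\phi\in\Phi$ such that $\langle r,\xi^\phi_s(\beta)\rangle\le0$ for all $s\in S$ and all $\beta<1$ sufficiently close to $1$. The same holds, possibly with another $\phi$, for all sufficiently small $\beta>0$.*

**Proof.** For each $\beta$, a $\beta$-optimal stationary policy of the model restricted to $S$ satisfies these inequalities. Since $\Phi$ is finite, one $\phi$ satisfies them along a sequence tending to the given endpoint. A rational function has constant sign on a sufficiently small one-sided neighborhood of that endpoint. ■

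## 4. Unconstrained problems with nonoscillating gains.

The Lagrangian of our problem is a linear functional on power series, or equivalently a total reward criterion with time dependent rewards. We need two facts about such criteria. Say that a real sequence $(v_n)$ is *nonoscillating* if $\operatorname{sgn}v_n\in\{-1,0,1\}$ is constant for all large $n$.

**Lemma 4.1.** *Let $\sum_i\gamma_i\beta^i$ be a nonconstant real polynomial all of whose roots are real and positive. If $\sum_i\gamma_iv_{n+i}\ge0$ for all large $n$, then $(v_n)$ is nonoscillating.*

**Proof.** Let $e>0$, and suppose that $v_{n+1}-ev_n$ is ultimately nonnegative or ultimately nonpositive. Then $v_n/e^n$ is ultimately monotone, so $(v_n)$ is nonoscillating. Apply this observation to one linear factor of the polynomial at a time. ■

**Lemma 4.2.** *Let $\nu\ge0$ be an integer, and let $\Lambda$ be a linear functional on $\beta^\nu\mathcal A$ which is bounded in $\|\cdot\|_\rho$ for some $\rho<1$. Suppose that the sequence $\Lambda(\beta^n\xi^\phi_s)$, $n\ge\nu$, is nonoscillating for all $\phi\in\Phi$ and $s\in S$. Then there is $\phi\in\Phi$ such that $\Lambda(\beta^n\xi^\phi_s)\le0$ for all $s\in S$ and all large $n$.*

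**Proof.** Put $U^\phi=\sum_{y\in Y}U^\phi_{(y,\phi(y))}$. If $\phi$ does not have the required property, then for some $s=(y,a)$ we have $\Lambda(\beta^n\xi^\phi_s)>0$ for all large $n$. Let $\psi$ be obtained from $\phi$ by choosing $a$ at $y$.

The difference $U^\psi-U^\phi$ solves (3.3), and it is supported on $s$ and the $\phi$-pairs. By Lemma 3.2 it equals $\big(\sum_t\gamma_t\beta^t\big)\xi^\phi_s$, where the series in parentheses is the coordinate of $U^\psi$ at $s$. The $\gamma_t$ are bounded and nonnegative, and $\gamma_0=1$. Thus, for all large $n$,

$$\Lambda(\beta^nU^\psi)-\Lambda(\beta^nU^\phi)=\sum_{t\ge0}\gamma_t\Lambda(\beta^{n+t}\xi^\phi_s)>0 .$$

Repeating this improvement cannot produce a cycle. Since $\Phi$ is finite, it stops at a policy with the required property. ■

## 5. Domination for all discount factors.

**Theorem 5.1.** *Let $\sigma$ be a policy and $T$ a positive integer. Let $0=e_0<e_1<\dots<e_L=1$, let $f_1,\dots,f_L$ be reward functions, and let $P_0$ be a nonzero real polynomial all of whose roots lie in $(0,1)$. There is an ultimately stationary policy $\pi$ such that:*

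*(i) $z^\pi_n=z^\sigma_n$ for $n<T$;*

*(ii) $P_0$ divides $\hat z^\pi-\hat z^\sigma$;*

*(iii) $D(f_l,\pi,\beta)\ge D(f_l,\sigma,\beta)$ for all $\beta\in(e_{l-1},e_l)$ and $l=1,\dots,L$.*

The proof has three parts. We first divide out the zeros which an improvement of $\sigma$ is required to have. We then use a separation argument to find strict improvements on an interval $[0,b]$. Finally, we extend them to $[0,1)$ and make them ultimately stationary. The following constructions are in force throughout this section.

*The pairs used infinitely often.* Let $S$ be the set of pairs $s$ such that $z^\sigma_n(s)>0$ for infinitely many $n$. By (3.1), $S$ is closed, and we use the notation of section 3 for this set. Increase $T$ so that $z_n^\sigma$ is supported on $S$ for $n\ge T$. If $|\Phi|=1$, then $z^\sigma$ uses a stationary policy from epoch $T$, and the theorem follows. Assume that $|\Phi|>1$.

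Let $F$ be the convex set of flows which coincide with $z^\sigma$ before epoch $T$ and are supported on $S$ from epoch $T$ on. The flow we construct will belong to $F$. For $z\in F$, put $W_z=\hat z-\hat z^\sigma\in\mathcal A$.

*Interior zeros.* Fix $\phi_0\in\Phi$, and let $\Delta_l(\beta)\in\mathbb R^S$ have coordinates $\langle f_l,\xi^{\phi_0}_s(\beta)\rangle$. By Lemma 3.2,
$$\langle f_l,W_z\rangle=\langle\Delta_l,W_z\rangle,\qquad z\in F.$$
If $\Delta_l\equiv0$, then the $l$th inequality in (iii) is an equality for every flow in $F$. In that case we may replace $f_l$ by the indicator of a pair in $S$ which is not a $\phi_0$-pair. We can therefore assume that no $\Delta_l$ vanishes identically.

Each $\Delta_l$ is rational, so it has finitely many zeros. Refine the partition, letting subintervals inherit their reward functions, so that $L\ge2$, every root of $P_0$ is a partition point, and $\Delta_l(\beta)\ne0$ on $(e_{l-1},e_l)$. By continuity it suffices to prove (iii) for the refined partition. Put $I_l=[e_{l-1},e_l]\cap[0,1)$.

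Factoring out the zeros of $\Delta_l$ at those endpoints which lie in $(0,1)$, write
$$\Delta_l=\varepsilon_lq_lg_l .$$
Here $q_l$ is a product of powers of $\beta-e_{l-1}$ and $e_l-\beta$, the function $g_l\in\mathcal A$ is rational and has no zero in $I_l\setminus\{0\}$, and $\varepsilon_l=\pm1$. Choose the signs successively so that, for each $l<L$, the vector $g_{l+1}(e_l)$ is not a negative multiple of $g_l(e_l)$.

Now choose a real polynomial $P$ whose roots are exactly $e_1,\dots,e_{L-1}$, which is divisible by $P_0$, and which has sign $\varepsilon_l$ on $(e_{l-1},e_l)$. It is enough to take large multiplicities of suitable parities. From now on $Q$ and $R$ refer to (3.2) with this $P$. For $z\in F$,

$$\langle f_l,W_z\rangle=q_l|P|\cdot\frac{\langle g_l,W_z\rangle}{P}\qquad\text{on }(e_{l-1},e_l).\tag{5.1}$$

The choice of signs has the following consequence. Let $e\in(0,1)$ and $\phi\in\Phi$, and let $\alpha_l\ge0$ be given for the one or two indices $l$ with $e\in I_l$. Then

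$$\sum_l\alpha_l\langle g_l(e),\xi^\phi_s(e)\rangle=0\ \text{ for all }s\in S\quad\Longrightarrow\quad\text{all }\alpha_l=0.\tag{5.2}$$

Indeed, by Lemma 3.2 the vector $g=\sum_l\alpha_lg_l(e)$ is then orthogonal to every solution of (3.3) at $\beta=e$, in particular to each $\xi^{\phi_0}_s(e)$. Since $g$ vanishes on the $\phi_0$-pairs, $\langle g,\xi^{\phi_0}_s(e)\rangle=g(s)$. Hence $g=0$. The vectors $g_l(e)$ are nonzero and are not negative multiples of each other, so all $\alpha_l=0$.

*The endpoint $0$.* Take $\phi$ from Lemma 3.3 for $f_1$ and small $\beta$. The rational functions $\langle f_1,\xi^\phi_s\rangle$ are not all identically zero, since otherwise Lemma 3.2 would give $\Delta_1\equiv0$. Every $s\in S$ has positive probability under $\sigma$ at some epoch $t\ge T$. Hence, by (3.6), the flow $z^\circ=z^\sigma[T,\phi]$ satisfies $\langle f_1,W_{z^\circ}(\beta)\rangle>0$ for all small $\beta>0$. By (5.1), there are $c>0$ and an integer $\nu\ge T$ such that

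$$\langle g_1,W_{z^\circ}\rangle/P=c\beta^\nu+O(\beta^{\nu+1})\qquad\text{as }\beta\to0.\tag{5.3}$$

Define
$$\mathcal A_0=\{W\in\mathcal A:\langle g_1,W\rangle=O(\beta^\nu)\},\qquad C=\{z\in F:W_z\in\mathcal A_0\}.$$
The linear space $\mathcal A_0$ contains $\beta^\nu\mathcal A$. The set $C$ is convex and contains $z^\sigma$ and $z^\circ$. A flow in $F$ which coincides before epoch $\nu$ with a flow in $C$ belongs to $C$.

*The endpoint $1$.* Take $\phi^*$ from Lemma 3.3 for $f_L$ and $\beta$ near $1$, and put $\delta_s=-\langle f_L,\xi^{\phi^*}_s\rangle$. As above, these rational functions are not all identically zero. Their order does not change near $1$. Hence there are $s^*\in S$ and $b_0\in(e_{L-1},1)$ such that

$$0\le\delta_s(\beta)\le\delta_{s^*}(\beta),\qquad\delta_{s^*}(\beta)>0,\qquad s\in S,\ \beta\in[b_0,1).\tag{5.4}$$

Fix $b\in(b_0,1)$, and put $I_l^b=I_l\cap[0,b]$.

*Normalized gains.* Choose a continuous function $\chi$ on $[0,1)$ which equals $1$ near each root of $P$, and equals $0$ near $0$ and on $[b_0,1)$. For $W\in\mathcal A_0$, define

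$$H_l(W;\beta)=\frac{\langle g_l(\beta),\,W(\beta)-\chi(\beta)RW(\beta)\rangle}{\beta^\nu P(\beta)},\qquad\beta\in I_l.$$

Near a root of $P$ this equals $\beta^{-\nu}\langle g_l,QW\rangle$. Near $0$ it equals $\langle g_1,W\rangle/(\beta^\nu P)$. Thus $H_l(W;\cdot)$ extends continuously to $I_l$, and it is linear in $W$. The same two expressions and (3.2) show that, whenever $b_0\le b'<\rho<1$,

$$|RW|+\max_l\sup_{\beta\in I_l,\ \beta\le b'}|H_l(W;\beta)|\le\mathrm{const}\cdot\|W\|_\rho,\qquad W\in\mathcal A_0.\tag{5.5}$$

By (5.1), for $z\in C$ we have

$$\langle f_l,W_z(\beta)\rangle=\beta^\nu q_l(\beta)|P(\beta)|\,H_l(W_z;\beta)\tag{5.6}$$

in each of two cases: if $l=L$ and $\beta\in[b_0,1)$; and if $RW_z=0$ and $\beta\in(e_{l-1},e_l)$.

**Lemma 5.2.** *Let $\mu_l$ be finite nonnegative measures on $I^b_l$, and let $\lambda$ be a linear functional on the $\mathbb R^S$-valued polynomials of degree less than $\deg P$. Put*

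$$\Lambda(W)=\sum_{l=1}^L\int H_l(W;\beta)\,\mu_l(d\beta)+\lambda(RW),\qquad W\in\mathcal A_0 .$$

*If $\Lambda(W_z)\le0$ for all $z\in C$, then every $\mu_l$ is zero and $\lambda(RW_z)=0$ for all $z\in C$.*

**Proof.** By (5.5), $\Lambda$ is bounded in $\|\cdot\|_\rho$ for $b<\rho<1$. For $W\in\mathcal A$ and $n\ge\nu$ we have $R(\beta^nPW)=0$, and so

$$\Lambda(\beta^nPW)=\sum_l\int\beta^{n-\nu}\langle g_l,W\rangle\,d\mu_l.\tag{5.7}$$

*Step 1. Each sequence $\Lambda(\beta^n\xi^\phi_s)$ is nonoscillating.* Fix $\phi$ and $s$. Each function $\langle g_l,\xi^\phi_s\rangle$ is rational, so it is identically zero or has finitely many zeros. Hence there is a nonzero real polynomial $P_1$, with all its roots in $(0,1)$, such that $P_1\langle g_l,\xi^\phi_s\rangle\ge0$ on $I_l$ for every $l$. By (5.7), $\Lambda(\beta^nPP_1\xi^\phi_s)\ge0$ for $n\ge\nu$. Lemma 4.1 applies with the polynomial $PP_1$.

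*Step 2. For some $\phi$, these sequences are ultimately zero.* By Lemma 4.2 there are $\phi\in\Phi$ and $n\ge\nu$ such that $\Lambda(\beta^t\xi^\phi_s)\le0$ for all $s$ and all $t\ge n$. The flow $z=z^\sigma[n,\phi]$ belongs to $C$. By (3.6),

$$0\ge\Lambda(W_z)=\sum_{t\ge n}\sum_{s\in S}z^\sigma_t(s)\big(-\Lambda(\beta^t\xi^\phi_s)\big).$$

All terms are nonnegative, so all are zero. For each $s\in S$ we have $z^\sigma_t(s)>0$ infinitely often, and hence $\Lambda(\beta^t\xi^\phi_s)=0$ infinitely often. By Step 1,

$$\Lambda(\beta^t\xi^\phi_s)=0\qquad\text{for all }s\in S\text{ and all large }t.\tag{5.8}$$

We keep this $\phi$ for the rest of the proof.

*Step 3. The measures vanish outside $\{0\}$.* Consider the signed measures $\tau_s=\sum_l\langle g_l,\xi^\phi_s\rangle\mu_l$ on $[0,b]$. By (5.7) and (5.8), there is $n_0$ such that $\int\beta^n\,d\tau_s=0$ for all $n\ge n_0$. By the Weierstrass approximation theorem, $\beta^{n_0}\tau_s$ is the zero measure. Thus $\tau_s$ vanishes on $(0,b]$.

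On $(e_{l-1},e_l)$ only $\mu_l$ contributes to $\tau_s$. Therefore all the functions $\langle g_l,\xi^\phi_s\rangle$, $s\in S$, vanish $\mu_l$-almost everywhere there. By (5.2) they have no common zero, so $\mu_l$ gives this interval no mass. For $1\le l<L$, the equalities $\tau_s(\{e_l\})=0$ and (5.2) give $\mu_l(\{e_l\})=\mu_{l+1}(\{e_l\})=0$. Consequently,

$$\Lambda(W)=\mu_1(\{0\})H_1(W;0)+\lambda(RW).$$

*Step 4. The remaining terms vanish.* Fix $s$, and put $v_n=\lambda\big(R(\beta^n\xi^\phi_s)\big)$ for $n\ge0$. Since $H_1(\beta^n\xi^\phi_s;0)=0$ for $n>\nu$, (5.8) gives $v_n=0$ for all large $n$. Write $P=\sum_i\gamma_i\beta^i$. Since $R(\beta^nP\xi^\phi_s)=0$, we have $\sum_i\gamma_iv_{n+i}=0$ for every $n\ge0$. As $\gamma_0=P(0)\ne0$, backward induction gives $v_n=0$ for every $n$.

By (3.5) and (3.2), it follows that $\lambda(RW_z)=0$ for all $z\in F$. Finally, (5.3) gives $0\ge\Lambda(W_{z^\circ})=c\,\mu_1(\{0\})$, so $\mu_1(\{0\})=0$. ■

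Let $\mathcal R$ be the linear span of $\{RW_z:z\in C\}$. It has finite dimension. Call $z\in C$ *improving* if $H_l(W_z;\beta)>0$ for all $l$ and all $\beta\in I^b_l$.

**Lemma 5.3.** *Every point of some neighborhood of $0$ in $\mathcal R$ equals $RW_z$ for an improving flow $z$.*

**Proof.** Consider the Banach space of tuples $(h_1,\dots,h_L,v)$, where $h_l$ is a continuous function on $I^b_l$ and $v\in\mathcal R$. Let $O$ consist of the tuples for which there is $z\in C$ with $v=RW_z$ and $h_l\le H_l(W_z;\cdot)$ for all $l$. The set $O$ is convex. Taking $z=z^\sigma$, we see that it contains every tuple with $v=0$ and all $h_l\le0$.

The interior of $O$ is nonempty. To see this, choose finitely many flows in $C$ whose remainders $RW_z$ form a basis of $\mathcal R$, and take their convex hull with $z^\sigma$. On this hull all functions $H_l(W_z;\cdot)$ are bounded below on $I_l^b$ by one constant $-A$, and the remainders fill a simplex with nonempty interior in $\mathcal R$. So $O$ contains the product of this simplex and the set $\{h:\text{all }h_l\le-A\}$.

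Suppose that $0$ is not an interior point of $O$. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonpositive on $O$. By the Riesz theorem it is given by signed measures $\mu_l$ and a linear functional $\lambda$ on $\mathcal R$. The measures are nonnegative, because $O$ contains all tuples with $v=0$ and $h\le0$. Extend $\lambda$ linearly to all $\mathbb R^S$-valued polynomials of degree less than $\deg P$. Lemma 5.2 shows that all $\mu_l$ are zero and that $\lambda$ vanishes on $\mathcal R$. This is a contradiction.

Hence $O$ contains $(\eta,\dots,\eta,v)$ for some constant $\eta>0$ and all sufficiently small $v\in\mathcal R$. ■

**Lemma 5.4.** *Let $z$ be improving and let $\epsilon>0$. There are a number $\gamma>0$ and a flow $z'\in C$, which uses $\phi^*$ from some epoch, such that*

$$|\gamma RW_{z'}-RW_z|<\epsilon\qquad\text{and}\qquad H_l(W_{z'};\beta)>0\ \text{ for all }l\text{ and all }\beta\in I_l.$$

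**Proof.** Switching a flow in $C$ to $\phi^*$ at an epoch $n\ge\nu$ gives a flow in $C$. By (5.5), the resulting changes in $R$, and in $H_l$ uniformly on $I^b_l$, tend to zero as $n\to\infty$. By (3.6), (5.4) and (5.6), the switch does not decrease $H_L$ on $[b_0,1)$.

*Step 1.* Choose $n_1\ge\nu$ so large that $z^1=z[n_1,\phi^*]$ is improving and $|RW_{z^1}-RW_z|<\epsilon/3$. We have $\delta_s=0$ for the $\phi^*$-pairs. Hence (3.5) and (5.4) give

$$\langle f_L,W_{z^1}\rangle=\sum_{t\ge T}\beta^t\sum_s\big(z^\sigma_t(s)-z^1_t(s)\big)\delta_s\ \ge\ -n_1\delta_{s^*}\qquad\text{on }[b_0,1).\tag{5.9}$$

*Step 2.* We compensate for this possible loss by a late change of $\sigma$. Write $s^*=(y^*,a^*)$. Let $n\ge\nu$ be one of the infinitely many epochs with $\alpha_n=z^\sigma_n(s^*)>0$. For $t\ge n$, let $v_t$ be the conditional distribution of $(x_t,a_t)$ under $\sigma$, given $(x_n,a_n)=s^*$. Define $\zeta^n_t=z^\sigma_t$ for $t<n$, and

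$$\zeta^n_t=z^\sigma_t-\alpha_nv_t+\alpha_nu^{\phi^*}_{(y^*,\phi^*(y^*)),\,t-n},\qquad t\ge n.$$

In words, the trajectories on which $\sigma$ would use $s^*$ at epoch $n$ follow $\phi^*$ from that epoch instead. The sequence $\zeta^n$ is nonnegative, satisfies (3.1), and is supported on $S$ from epoch $T$ on. So $\zeta^n\in C$.

Put $G_n=W_{\zeta^n}/\alpha_n$. Then $\|G_n\|_\rho\le2\rho^n/(1-\rho)$. Since $v_n(s^*)=1$, (3.5) and (5.4) give

$$\langle f_L,G_n\rangle=\sum_{t\ge n}\beta^t\sum_sv_t(s)\delta_s\ \ge\ \beta^n\delta_{s^*}\qquad\text{on }[b_0,1).\tag{5.10}$$

Fix $b_0<\rho<\theta<b$, and put $W=W_{z^1}+\theta^{-n}G_n$. For all sufficiently large $n$ with $\alpha_n>0$, the following statements hold.

(a) $|RW-RW_{z^1}|<\epsilon/3$, and $H_l(W;\beta)>0$ for all $l$ and all $\beta\in I_l\cap[0,b_0]$. This follows from (5.5) with $b'=b_0$, because $\theta^{-n}\|G_n\|_\rho\to0$.

(b) $H_L(W;\beta)\ge H_L(W_{z^1};\beta)>0$ on $[b_0,b]$, by (5.10) and (5.6).

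(c) $H_L(W;\beta)>0$ on $[b,1)$. Indeed, on this interval (5.9) and (5.10) give
$$\langle f_L,W\rangle\ge\big((b/\theta)^n-n_1\big)\delta_{s^*}>0.$$

Fix such an $n$, and put $\gamma=1+\theta^{-n}/\alpha_n$. Then $W=\gamma W_{z^2}$, where $z^2=\gamma^{-1}z^1+(1-\gamma^{-1})\zeta^n\in C$.

*Step 3.* By the first paragraph of the proof, $z'=z^2[n_2,\phi^*]$ has the required properties for all sufficiently large $n_2$. ■

**Proof of Theorem 5.1.** By Lemma 5.3, there are finitely many improving flows whose remainders are the vertices of a simplex containing $0$ in its interior relative to $\mathcal R$. If $\mathcal R=\{0\}$, we take a single improving flow.

Apply Lemma 5.4 to each of these flows, and denote the resulting flows and numbers by $z^{(i)}$ and $\gamma_i$. The points $\gamma_iRW_{z^{(i)}}$ lie in $\mathcal R$, and for small $\epsilon$ their convex hull still contains $0$. Since all $\gamma_i$ are positive, some convex combination $z$ of the $z^{(i)}$ satisfies $RW_z=0$.

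This flow belongs to $C$, uses $\phi^*$ from some epoch, and satisfies $H_l(W_z;\cdot)>0$ on $I_l$ for every $l$. Extend $\phi^*$ arbitrarily to $\mathbf X$. By Lemma 3.1, $z$ is the flow of an ultimately stationary policy $\pi$. Property (i) holds because $z\in F$. Property (ii) holds because $P_0$ divides $P$ and $RW_z=0$. Property (iii) follows from (5.6). ■

## 6. The existence of optimal $(m,N)$-policies.

We first apply Theorem 5.1 to the criteria (2.2), and then reduce the number of randomizations.

**Theorem 6.1.** *Let $B_1,\dots,B_J$ be separated. For every policy $\sigma$ there is an ultimately stationary policy $\pi$ such that*

$$V_i(\pi)=V_i(\sigma),\quad i=0,\dots,M,\qquad D_j(\pi,\beta)\ge D_j(\sigma,\beta),\quad\beta\in B_j,\ j=1,\dots,J.\tag{6.1}$$

**Proof.** Take $E\subset[0,1)$ from Definition 2.1, and add $0,\beta_1,\dots,\beta_K$ to it. List its points as $e_0<\dots<e_{L-1}$, and put $e_L=1$. Let $f_l=r_j$ if $(e_{l-1},e_l)$ meets $B_j$, and let $f_l=0$ if it meets none of the sets. Apply Theorem 5.1 with $T=1$ and $P_0=\prod_{l=1}^{L-1}(\beta-e_l)$.

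By (i) and (ii), $\hat z^\pi=\hat z^\sigma$ on $E$. This gives the equalities in (6.1), and also the inequalities at points of $E$. The remaining inequalities are (iii). ■

**Lemma 6.2.** *Let the sets $B_j$ be arbitrary. If problem (2.3)–(2.5) has an optimal flow which uses a stationary policy $\phi$ from epoch $N$, then it has an optimal $(m,N)$-policy $\pi$ with $m\le M+\kappa(\pi)$.*

**Proof.** A flow which uses $\phi$ from epoch $N$ is an affine function of $(z_0,\dots,z_{N-1})$. The optimal flows of this kind therefore form a nonempty compact convex set of finite dimension. Let $z$ be an extreme point of this set.

Let $m$ be the number of triples $(n,y,a)$ with $n<N$ and $z_n(y,a)>0$, minus the number of pairs $(n,y)$ with $n<N$ and $\sum_az_n(y,a)>0$. Apply Lemma 3.1, choosing a single action wherever the denominator is zero and choosing $\phi$ from epoch $N$. This gives an $(m,N)$-policy $\pi$ with flow $z$.

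Consider arrays $h=(h_0,\dots,h_{N-1})$ which vanish wherever $z$ does and satisfy the homogeneous version of (3.1) at epochs before $N$. If state $y$ has probability zero at epoch $n$, every term of the corresponding equation is automatically zero. Hence these arrays form a linear space of dimension at least $m$. Continue each array linearly beyond epoch $N-1$ by using $\phi$. Then $z\pm\epsilon h$ are flows for all small $\epsilon>0$.

Suppose that $m>M+\kappa(\pi)$, and choose polynomials $\omega_j$ of degrees $\kappa_j(\pi)$ satisfying (2.6). The function
$$w_j(\beta)=(1-\beta)\langle r_j,\hat h(\beta)\rangle$$
is rational and bounded on $[0,1)$, so it has no pole in $[0,1]$. Require that $h$ leave $V_1,\dots,V_M$ unchanged. Require also that each $w_j$ vanish at every root of $\omega_j$ in $[0,1]$, to at least the multiplicity of that root. These are at most $M+\kappa(\pi)$ homogeneous linear conditions, so some $h\ne0$ satisfies them.

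For this $h$, each ratio $w_j/\omega_j$ extends to a bounded function on $[0,1]$. By (2.6), both flows $z\pm\epsilon h$ are feasible for small $\epsilon$. Their midpoint is optimal and $V_0$ is affine, so both are optimal. This contradicts the choice of $z$. ■

**Theorem 6.3.** *For sets $B_1,\dots,B_J\subseteq[0,1)$, the following statements are equivalent.*

*(a) The sets are separated.*

*(b) In every finite MDP, every feasible problem (2.3)–(2.5) with these sets has, for some finite $m$ and $N$, an optimal $(m,N)$-policy $\pi$ with $m\le M+\kappa(\pi)$.*

*(c) In every finite MDP, every feasible problem (2.3)–(2.5) with these sets has a feasible ultimately stationary policy.*

**Proof.** (a)$\Rightarrow$(b). Each individual constraint defines a closed set of flows. The feasible flows thus form a nonempty compact set, and an optimal policy $\sigma$ exists. The policy given by Theorem 6.1 is optimal and ultimately stationary. Apply Lemma 6.2.

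(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). It suffices to separate each pair of sets, since we can take the union of the finite sets obtained. Consider $B_1$ and $B_2$. Take one state $x$ with actions $0$ and $1$, and let
$$r_1(x,a)=a-\tfrac12,\qquad r_2=-r_1 .$$
Let all other rewards and all thresholds be zero. Choosing each action with probability $\frac12$ at every epoch is feasible. By (c), there is a feasible ultimately stationary policy $\pi$. The function

$$w(\beta)=(1-\beta)\sum_{n\ge0}\beta^n\Big(\mathbb P^\pi\{a_n=1\}-\tfrac12\Big)$$

is then a polynomial with $w(1)=\pm\frac12$, so its set $E$ of zeros is finite. Feasibility gives $w\ge0$ on $B_1$ and $w\le0$ on $B_2$. On each component of $[0,1)\setminus E$, the polynomial $w$ has a constant nonzero sign. No component can therefore meet both sets. ■

For $J=0$ we have $\kappa=0$, and (b) is Theorem 6.8 of Feinberg and Shwartz (1995).

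A Slater condition cannot replace separation in (b). To see this, take $J=2$ and precede the model in the last proof by one epoch at which action $a\in\{0,1\}$ pays $a$ in both $r_1$ and $r_2$, and pays $-a$ in the objective. Some policy now satisfies all constraints with slack $1$. However, every optimal policy must begin with $a=0$. If $B_1$ and $B_2$ are not separated, the same argument shows that no optimal policy is ultimately stationary.

The next example shows that the bound $M+\kappa(\pi)$ is attained, and that contacts must be counted with multiplicity.

**Example 6.4.** Let $M\ge0$, $K\ge1$, $J=1$, $B_1=[0,\frac12]$, and $0<\beta_1<\dots<\beta_K<\frac12$. Consider the space of pairs $(h,v)$, where $h$ is a real polynomial of degree less than $2K$ and $v\in\mathbb R^M$. Choose a full-dimensional simplex in this space with barycenter $0$ and vertices $(h_a,v_a)$, $a=0,\dots,M+2K$.

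The only decision is the choice of $a$ at epoch $0$. This action starts a deterministic path on which the successive rewards $r_1$, beginning at epoch $0$, are the coefficients of $h_a$. The path ends in an absorbing state with zero rewards. For $1\le i\le M$, criterion $V_i$ pays the $i$th coordinate of $v_a$ at epoch $0$ and nothing later. Thus the pair $\big(D_1(\pi,\cdot),(V_1(\pi),\dots,V_M(\pi))\big)$ ranges over the simplex. Put

$$V_0(\pi)=-\sum_{k=1}^KD_1(\pi,\beta_k)-\sum_{i=1}^MV_i(\pi),\qquad c_i=0,\qquad d_1(\beta)=-\prod_{k=1}^K(\beta-\beta_k)^2 .$$

Every feasible policy has $V_0\le0$, and the uniform choice of $a$ is feasible with $V_0=0$. At an optimal point $(h,v)$ we therefore have $v=0$ and $h(\beta_k)=0$ for all $k$. The nonnegative function $h-d_1$ then has interior minima at the points $\beta_k$, so also $h'(\beta_k)=0$. Hence $h=0$.

It follows that the uniform choice is the only optimal one. It adds $M+2K=M+\kappa(\pi)$ actions, although only $M+K$ constraints are active. In particular, no bound on $m$ can depend on $M$ and $J$ alone.

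In an individual problem, families whose sets stay away from $1$ and whose order of contact is finite need not be separated from the others.

**Theorem 6.5.** *Let $\sigma$ be optimal for (2.3)–(2.5), and let $0\le J'\le J$. Suppose that $B_1,\dots,B_{J'}$ are separated, and that $\sup B_j<1$ and $\kappa_j(\sigma)<\infty$ for every $j>J'$. Then there is an optimal $(m,N)$-policy $\pi$ with $m\le M+\kappa(\pi)$.*

**Proof.** Choose $0<b<\rho<1$ with $B_j\subseteq[0,b]$ for all $j>J'$. For these $j$, take $\omega_j$ satisfying (2.6) for $\sigma$. Write $\omega_j=\omega'_j\omega''_j$, where all roots of $\omega'_j$ lie in $[0,b]$ and $\omega''_j$ has no root there.

Repeat the proof of Theorem 6.1 for the first $J'$ families, with a large $T$, and with $P_0$ multiplied by all linear factors of the $\omega'_j$ that have positive roots. We obtain an ultimately stationary policy $\pi'$ which has the same values $V_i$ as $\sigma$ and satisfies the first $J'$ families of constraints.

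Put $W=\hat z^{\pi'}-\hat z^\sigma$. Then $\|W\|_\rho\le2\rho^T/(1-\rho)$, and every $\omega'_j$ divides $W$ when $T$ is large. By (3.2),
$$|\langle r_j,W(\beta)\rangle|\le\mathrm{const}\cdot\rho^T|\omega_j(\beta)|,\qquad0\le\beta\le b,$$
with a constant independent of $T$. By (2.6), $\pi'$ also satisfies the remaining constraints for large $T$. Apply Lemma 6.2. ■

## 7. Multi-criteria problems.

Theorem 6.1 does not involve thresholds, so it applies to many other criteria. Call a function $\Psi$ of the flow, with values in $[-\infty,\infty)$, *monotone* if (6.1) implies $\Psi(\pi)\ge\Psi(\sigma)$.

**Theorem 7.1.** *Let $B_1,\dots,B_J$ be separated, and consider any family of monotone criteria.*

*(i) Every policy is weakly dominated in all these criteria by an $(m,N)$-policy, for some finite $m$ and $N$. Every Pareto optimal policy has the same performance as such a policy.*

*(ii) Suppose that the criteria are upper semicontinuous functions of the flow. If the problem of maximizing one of them under lower bounds on the others is feasible, it has an optimal $(m,N)$-policy.*

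**Proof.** The first assertion of (i) is Theorem 6.1. For a Pareto optimal policy, none of the resulting inequalities can be strict. In (ii), the feasible flows form a nonempty compact set, so the maximum is attained. Apply (i) to a maximizer. ■

**Corollary 7.2.** *Let $r$ be a reward function. For every policy $\sigma$ there is an $(m,N)$-policy $\pi$ with $D(r,\pi,\beta)\ge D(r,\sigma,\beta)$ for all $\beta\in[0,1)$. If $\sigma$ is Pareto optimal for these criteria, then $\mathbb E^\pi r(x_n,a_n)=\mathbb E^\sigma r(x_n,a_n)$ for every $n$.*

**Proof.** Take $J=1$, $r_1=r$ and $B_1=[0,1)$. Power series which agree on $[0,1)$ have the same coefficients. ■

**Corollary 7.3.** *Let $B_1,\dots,B_J$ be separated, let $\Omega\subseteq B_1\times\dots\times B_J$ be nonempty, and let $d:\Omega\to\mathbb R$ be arbitrary. Then some $(m,N)$-policy maximizes*

$$\inf_{\gamma\in\Omega}\Big\{V_0(\pi)+\sum_{j=1}^JD_j(\pi,\gamma_j)-d(\gamma)\Big\}$$

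*subject to (2.4)–(2.5), provided that these constraints are feasible.*

**Proof.** This criterion is monotone. As an infimum of continuous functions, it is upper semicontinuous. ■

With $d=0$, Corollary 7.3 concerns the worst case of a weighted discounted criterion whose discount factors are uncertain. If $d(\gamma)$ is the optimal value when $\gamma$ is known, it concerns minimax regret.

## 8. Computation of feasible and $\epsilon$-optimal policies.

In this section the transition probabilities, the rewards, and the numbers $\beta_k$ and $c_i$ are rational. Each graph $\{(\beta,d_j(\beta)):\beta\in B_j\}$ is given by a finite Boolean combination of polynomial inequalities with rational coefficients. Let $A$ be a rational bound on the absolute values of all rewards.

We use Tarski's (1951) theorem: the truth of a first-order sentence about polynomial inequalities over the reals, with rational coefficients, is decidable. Moreover, a point with real algebraic coordinates can be computed in any nonempty set defined by such a formula.

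**Algorithm 8.1.** For $N=1,2,\dots$, perform the following steps.

1. For each stationary policy $\phi$, decide whether some flow which uses $\phi$ from epoch $N$ satisfies (2.4)–(2.5). If so, compute such a flow, output its policy from Lemma 3.1, and stop.
2. Replace every discounted reward $D(r,\pi,\beta)$ in (2.4)–(2.5) by
$$\sum_{n<N}\beta^n\langle r,z_n\rangle+\frac{A\beta^N}{1-\beta}.$$
Decide whether nonnegative $z_0,\dots,z_{N-1}$ satisfy these relaxed constraints together with (3.1). If not, report that the problem is infeasible, and stop.

**Theorem 8.2.** *Under the assumptions of this section, if $B_1,\dots,B_J$ are separated, then Algorithm 8.1 terminates and decides feasibility correctly. For a feasible problem and a rational $\epsilon>0$, one can compute an $(m,N)$-policy which satisfies all constraints exactly and is $\epsilon$-optimal.*

**Proof.** For a flow which uses $\phi$ from epoch $N$, each discounted reward is affine in $z_0,\dots,z_{N-1}$ and rational in $\beta$. Hence Tarski's theorem applies to both steps.

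If the problem is feasible, then step 2 never stops the algorithm. By Theorem 6.3, step 1 succeeds for some $N$.

If the problem is infeasible, then step 1 never succeeds. Suppose that the relaxed constraints have a solution for every $N$, and extend each solution to a flow. The $N$th flow violates any fixed constraint by at most $2A\beta^N/(1-\beta)$, or by a sum of $K$ such terms. A limit point of these flows therefore satisfies every constraint, which is a contradiction. So step 2 stops the algorithm.

For the last assertion, add the constraint $V_0(\pi)\ge c_0$ and bisect over rational values of $c_0$ in the bounded range of $V_0$. ■

We make no claim about the running time of this algorithm.
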